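# Impurity bands of random regular graphs with identical hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues that hubs of equal degree contribute to the adjacency spectrum of a random network. We take the configuration model with $n$ vertices of fixed degree $c+1\ge3$ and $M=o(n)$ hubs of fixed degree $K>2c$, with $K\ne c(c+1)$ and $KM$ even. The positive hub eigenvalues coincide to leading order. We show that they split on the scale $(M/n)^{1/\alpha}$ like the eigenvalues of an $M\times M$ Lévy matrix with semistable entries of index $\alpha=2\log c/\log(K-c)$. Along sequences on which the fractional part of $\log_c(n/M)$ converges, we obtain their joint limit law for fixed $M$, and a limiting density with power-law tails for $M\to\infty$. We also show that when $M\to\infty$ and $K<c(c+1)$ the eigenvectors do not stay localized: for all but a vanishing fraction of them, the largest element tends to zero.

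## I. Introduction

The spectrum of a network records much of its structure, and model networks allow us to trace which feature produces which eigenvalue. Hubs are among the clearest examples. Nadakuditi and Newman [1] showed that in a Poisson random graph of large mean degree $c$, a vertex of degree $K>2c$ creates an isolated eigenvalue $K/\sqrt{K-c}$ whose eigenvector is localized around it. They likened this to an impurity state in a solid, and applied the same formula to each of several hubs.

Hubs of equal degree then have equal eigenvalues, which raises a question. How is the degeneracy lifted? In a solid, identical impurities hybridize and form an impurity band. In a Poisson graph the effect is masked by degree fluctuations, which shift each level separately. If the degrees are prescribed exactly and the background is regular, however, the hubs really are identical, and the splitting must come from the large-scale wiring of the network.

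In this paper we solve that case, for fixed degrees and any number $M=o(n)$ of hubs, under the assumptions of Section II. The solution has three elements.

1. The hub levels are governed by a Lévy matrix, meaning a symmetric matrix of independent heavy-tailed elements. Its index $\alpha$ depends on the hub degree.
2. The band has width of order $(M/n)^{1/\alpha}$, and its limit law is periodic in $\log(n/M)$.
3. If $\alpha>1$ and $M\to\infty$, almost all eigenvectors in the band spread over a diverging number of vertices, however dilute the hubs are.

The index also connects two known thresholds. It would equal 2 at $K=2c$, where the hub eigenvalue leaves the bulk [1], and 1 at $K=c(c+1)$, where it overtakes the leading eigenvalue [2].

Several lines of earlier work are close to ours. Biroli and Monasson [3] and Kabashima and Takahashi [4] calculated the leading-order state of a defect in a regular tree. Alt, Ducatez, and Knowles [5] and Buc-d'Alché and Knowles [6] proved localization and semilocalization around hubs in graphs with fluctuating degrees. The description of an impurity band by an effective hopping matrix goes back to Lifshitz [7], and has been used heuristically on random graphs [8, 9].

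Lévy matrices were introduced by Cizeau and Bouchaud [10]. Their spectral densities are treated in [11, 12] and, for stable-type elements, their eigenvectors in [13, 14]. In those works the heavy tails are assumed. Here they are derived from a graph with bounded degrees and no edge weights. This requires resolvent elements of a random regular graph to a precision finer than $n^{-1/2}$, which the local laws of [15] do not supply. To our knowledge neither the scale nor the law of the splitting was known, even for two hubs.

## II. The model

Fix integers $c\ge2$ and $K>2c$ with $K\ne c(c+1)$, and put $d=c+1$. The network has $n$ ordinary vertices of degree $d$ and $M$ hubs of degree $K$, where $1\le M=o(n)$. We take $dn$ and $KM$ to be even. (Their sum must be even in any case.) Stubs are paired by a uniform random matching, and self-loops and multi-edges are kept.

The adjacency matrix $A$, in which loops count twice, has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We write $R_H(z)$ for the $M\times M$ block of $(z-A)^{-1}$ indexed by the hubs. All limits are for $n\to\infty$. The signs $\lesssim$ and $\asymp$ allow constant factors, and $o_P(M)$ denotes a quantity whose ratio to $M$ tends to zero in probability.

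For $z\notin[-2\sqrt c,2\sqrt c]$, let $h(z)$ be the root of $z=1/h+ch$ with $|h|<c^{-1/2}$. The equation $z=Kh(z)$ for a single hub is solved at $z=z_0$, $h=\theta$, where

$$\theta=\frac1{\sqrt{K-c}},\qquad z_0=\frac K{\sqrt{K-c}}.$$

Since $h'(z_0)=-1/(K-2c)$, we have

$$z-Kh(z)=\frac{z-z_0}{w}+O(|z-z_0|^2),\qquad w=\frac{K/2-c}{K-c}.\tag{1}$$

These are the eigenvalue and hub weight found in [1], with $c$ now the excess degree. We further define

$$\alpha=\frac{\log c}{\log(1/\theta)}\in(0,2),\qquad \epsilon=(M/n)^{1/\alpha},\qquad \kappa=w(1-\theta^2),$$

and write $\log_c(n/M)=L+t$ with $L$ an integer and $0\le t<1$. Thus $L\to\infty$ and $\epsilon=\theta^{L+t}$.

If $K<c(c+1)$ then $z_0<d$ and we set $p=1$. Otherwise $z_0>d$ and we set $p=0$. The quantities we study are

$$y_i=(\lambda_{p+i}-z_0)/\epsilon,\qquad i=1,\dots,M,$$

and the corresponding orthonormal eigenvectors $v_i$.

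A different construction of the network will be useful. The expected number of edges with both ends on hubs is $O(M^2/n)=o(M)$. Cut these edges, cut an equal number of uniformly chosen edges between ordinary vertices, and match the freed hub stubs uniformly to the freed ordinary stubs. This changes $A$ by a matrix of rank $o_P(M)$. The result is uniform among matchings with no hub–hub edge, because its law is invariant under permutations of the ordinary stubs.

Such a matching can also be generated as follows. Take a $d$-regular configuration model on the ordinary vertices, with adjacency matrix $A_0$. Choose $KM/2$ distinct edges uniformly at random, in random order and orientation. Call their $KM$ stubs the *marks*. Cut these edges and attach the $i$th mark to the $i$th hub stub.

## III. Spectrum of the impurity band

The form of the answer is easy to anticipate. A hub state decays by a factor $\theta$ at each step, so a path through $r$ ordinary vertices should couple two hubs with strength of order $\theta^r$. The number of such paths should be roughly Poisson, with mean of order $c^r/n$. Couplings larger than $x$ then occur with frequency proportional to $x^{-\alpha}$.

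Accordingly, for $r\in\mathbb Z$ and hubs $a<b$, let $N_r^{ab}=N_r^{ba}$ be Poisson with mean $K^2c^r/dn$. Let $N_r^{aa}$ be twice a Poisson variable with half that mean. Take all of these to be independent, and define

$$X_{ab}=\kappa\lim_{\ell\to\infty}\Big[\sum_{r\le\ell}\theta^rN_r^{ab}+\frac{K^2}{dn}\,\frac{(c\theta)^{\ell+1}}{1-c\theta}\Big].\tag{2}$$

For each $\ell$ the sum has finitely many nonzero terms. The increments in $\ell$ are the independent centered variables $\theta^r(N_r^{ab}-\mathbb EN_r^{ab})$, whose variances are summable because $c\theta^2<1$. Hence the limit exists.

The law of $\hat X=X/\epsilon$ depends only on $M$ and $t$, and is continuous and periodic in $t$. Its off-diagonal elements are semistable, with Lévy measure $\nu_t/M$, where

$$\nu_t=\frac{K^2}{d}\sum_{j\in\mathbb Z}c^{\,j-t}\,\delta_{\kappa\theta^{j-t}},\qquad \nu_t(x,\infty)\asymp x^{-\alpha}.\tag{3}$$

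Let $x_1\ge\dots\ge x_M$ be the eigenvalues of $\hat X$. The principal result of this paper is the following.

**Result 1.** *Under the assumptions of Section II, the network and $X$ can be coupled so that:*

*(a) For all fixed real $x$ and $\delta>0$,*
$$\#\{i:x_i>x+\delta\}-o_P(M)\le\#\{j:\lambda_j>z_0+\epsilon x\}-p\le\#\{i:x_i>x-\delta\}+o_P(M).$$

*(b) $\sum_{i=1}^M\min(1,|y_i-x_i|)=o_P(M)$.*

*(c) For fixed $\zeta$ with $\operatorname{Im}\zeta>0$, the matrix $\epsilon R_H(z_0+\epsilon\zeta)-w(\zeta-\hat X)^{-1}$ has trace norm $o_P(M)$.*

We prove this in Sections IV and V. First we draw its consequences.

### A. Example: a fixed number of hubs

**Result 2.** *Let $M$ be fixed and let $t\to t_0$. Let $\xi_i$ be the unit eigenvectors of $\hat X$ at $t_0$. Then the $y_i$ and the restrictions of the $v_i$ to the hubs converge jointly in distribution to the $x_i$ and $\sqrt w\,\xi_i$, the vectors being taken up to sign. Almost surely the $x_i$ are distinct and no element of any $\xi_i$ is zero.*

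To see this, note that each element of $\hat X$ has a characteristic function bounded by $\exp(-\text{const}\,|u|^\alpha)$. Indeed, it suffices to keep one jump size comparable to, and below, $1/|u|$. The elements therefore have densities, which gives the last sentence.

The convergence of the $y_i$ is part (b), and by part (a) all other eigenvalues leave every window $|\lambda-z_0|\le b\epsilon$. Now $\epsilon R_H(z_0+\epsilon\zeta)$ is the Stieltjes transform of the rescaled matrix-valued spectral measure at the hubs. Passing to an almost surely convergent representation, part (c) shows that this measure converges vaguely to $w\sum_i\xi_i\xi_i^T\delta_{x_i}$. Since the $x_i$ are distinct, the atoms converge one by one, which proves Result 2.

Thus every hub takes part in every hub eigenvector. Two hubs of degree 5 in a cubic graph, for instance, have $\alpha\simeq1.26$ and are split by an amount of order $n^{-1/\alpha}\simeq n^{-0.79}$. For two hubs of degree 10 the order is $n^{-3/2}$. The restriction $t\to t_0$ cannot be dropped, since the Lévy measure of $\operatorname{Tr}\hat X$ determines $t$ modulo 1.

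### B. Features of the spectral density

Let $\{\tau_k\}$ be a Poisson process with intensity $\nu_t$. For $\eta>0$ consider the distributional equation

$$s\overset{d}{=}\frac1{\eta+\sum_k\tau_k^2s_k},\qquad 0\le s\le1/\eta,\tag{4}$$

where the $s_k$ are independent copies of $s$, independent of the process.

**Result 3.** *Equation (4) has a unique solution. If $M\to\infty$ and $t\to t_0$, the empirical distribution of the $y_i$ converges weakly in probability to the symmetric law $\rho$ determined by $\int\eta\,(x^2+\eta^2)^{-1}\rho(dx)=\mathbb Es$, with $s$ taken at $t_0$. Its tails satisfy $\rho(x,\infty)\asymp x^{-\alpha}$ as $x\to\infty$.*

For uniqueness we use a symmetry argument familiar from the theory of matchings [16]. The right-hand side of (4) defines a weakly continuous map on laws that reverses stochastic order. Its even and odd iterates from zero converge to laws $s^-\le s^+$, which it exchanges and which enclose every fixed point. The Mecke formula for Poisson processes gives

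$$1-\eta\,\mathbb Es^\pm=\int\nu_t(d\tau)\,\mathbb E\,\frac{\tau^2s^+s^-}{1+\tau^2s^+s^-},\tag{5}$$

with $s^+$ and $s^-$ independent on the right. Hence $\mathbb Es^+=\mathbb Es^-$, and the two laws coincide.

For convergence, keep only the terms $\kappa\theta^rN_r^{ab}$ with $|r-L|\le m$ in (2). This changes $\hat X$ by a matrix of expected rank $O(1+Mc^{-m})$, plus one of mean squared Frobenius norm $O(M(c\theta^2)^m)$. The change in the spectral distribution therefore vanishes as $n\to\infty$ and then $m\to\infty$.

What remains is a Poisson random graph with bounded mean degree and finitely many edge weights. Its spectral distribution converges in probability to the mean spectral measure at the root of the corresponding weighted branching tree [17]. That measure is symmetric, and the root resolvent at $i\eta$ is $-is^{(m)}$, where $s^{(m)}$ solves (4) with $\nu_{t_0}$ restricted to $|j|\le m$. Every limit point of $s^{(m)}$ solves (4) itself, so $s^{(m)}\to s$ in law. The spectral distributions are tight by the same truncation, and Result 1(b) transfers the limit to the $y_i$.

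Finally, (3) and (5) give

$$\int\frac{x^2}{x^2+\eta^2}\,\rho(dx)\asymp(\mathbb Es^{\alpha/2})^2\asymp\eta^{-\alpha}\qquad(\eta\to\infty),$$

because $\eta s\le1$ and $\eta s\to1$ in probability. This gives the upper bound on the tail. That bound shows that $|x|\le\delta\eta$ contributes only $O(\delta^{2-\alpha}\eta^{-\alpha})$ to the integral, and taking $\delta$ small gives the lower bound.

## IV. The resolvent and non-backtracking walks

In this section we work in the regular graph $A_0$. Let $T$ be the $dn\times n$ incidence matrix of stubs and vertices, and let $J$ be the permutation matrix of the matching, so that $A_0=T^TJT$. We write $Je$ for the partner of stub $e$, and $g\sim e$ when $g$ is another stub of the same vertex. Let $V=TT^T-I$ be the matrix of the relation $\sim$, and let $\Pi$ be the projection onto constant vectors, which commutes with $J$ and $V$. Define

$$Q_r=(VJ)^{r-1}V,\qquad \bar Q_r=Q_r-c^r\Pi,\qquad Y(h)=h(I-hVJ)^{-1}V.$$

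The element $Q_r(e,f)$ counts non-backtracking walks through $r$ vertices that enter the first by stub $e$ and leave the last by stub $f$. The matrix $Q_r$ is symmetric with row sums $c^r$, and $Y=\sum_{r\ge1}h^rQ_r$ for small $h$.

Put $D=I+hJ$, $z=1/h+ch$, and $\Gamma=T(z-A_0)^{-1}T^T$. Applying the Woodbury formula to $I-hVJ=D-hTT^TJ$ gives

$$(I-hVJ)^{-1}=D^{-1}+(1-h^2)D^{-1}\Gamma JD^{-1},\qquad (1-h^2)\Gamma=hD+DYD.\tag{6}$$

The second identity follows from the first because $Y=[(I-hVJ)^{-1}-I]J$. Both are forms of the Ihara–Bass formula.

Fix exponents $\frac12<\gamma<\sigma<1$ with $\gamma<1/\alpha$. Put $h_0=c^{-\gamma}$ and choose $h_1\in(h_0,c^{-1/2})$. Then $h_0$ exceeds both $\theta$ and $1/c$.

We use Friedman's theorem [18] in the quantitative form that Bordenave proved for the configuration model ([19], Eq. (13), combined with the Ihara–Bass formula). It states that for any $\delta_0>0$ and $\sigma<1$, the event

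$$\Omega=\{\text{all eigenvalues of }A_0\text{ on vectors of zero sum have modulus}\le2\sqrt c+\delta_0\}$$

has probability $1-O(n^{-\sigma})$. We choose $\delta_0$ so that $2\sqrt c+\delta_0<1/h_1+ch_1$.

On $\Omega$, Eq. (6) shows that $(I-hVJ)^{-1}(I-\Pi)$ is analytic and uniformly bounded for $|h|\le h_1$. Cauchy's estimate then gives

$$\|(VJ)^r(I-\Pi)\|+\|\bar Q_r\|\lesssim h_1^{-r}\le c^{\gamma r}.\tag{7}$$

For $|h|\le h_0$, $ch\ne1$, and any $\ell\ge0$, it follows that

$$Y=\sum_{1\le r\le\ell}h^rQ_r+\frac{(ch)^{\ell+1}}{1-ch}\,\Pi+\sum_{r>\ell}h^r\bar Q_r.\tag{8}$$

We shall show that the last sum is small and that the first is Poissonian.

### A. Long walks

Let $e$ be a uniformly random stub, and let $f$ be uniform among the stubs other than $e$ and $Je$. For a scalar random variable $Z$, write $\|Z\|_k=(\mathbb E[|Z|^k1_\Omega])^{1/k}$. Let $\mu_r=c^r/n$.

**Lemma 1.** *For all $r\ge1$ and $g\in\{e,Je\}$,*

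$$\|\bar Q_r(e,f)\|_2\lesssim\mu_r^{1/2}+\mu_r^\gamma,\qquad\|\bar Q_r(e,g)\|_1\lesssim\mu_r^\gamma,\qquad|\mathbb E[1_\Omega\bar Q_r(e,g)]|\lesssim c^{\gamma r}n^{-\sigma}.$$

The difficulty lies with the elements on a single edge, which are not controlled by any norm of the whole matrix. We reduce them to generic elements by switching two edges.

*Diagonal elements.* For $r\ge3$ we have $Q_r(e,e)=\sum_{g,g'\sim e}Q_{r-2}(Jg,Jg')$. Separating the terms $g=g'$ and using $Q_{r-1}=Q_{r-2}JV$ for the others, we find

$$Q_r(e,e)=\sum_{g\sim e}Q_{r-2}(Jg,Jg)+\sum_{g\sim e}Q_{r-1}(g,Jg)-Q_{r-1}(e,Je).\tag{9}$$

The same identity holds for $\bar Q$. If the $c$ stubs $g\sim e$ are listed cyclically from $e$, each $g$ and each $Jg$ is uniformly distributed given the graph. For $r\le2$ the elements $Q_r(e,e)$ and $Q_r(e,Je)$ are bounded, and vanish with probability $1-O(1/n)$.

*Switching.* Label the stubs $e,Je,f,Jf$ as $1,2,3,4$. Let $J'$ be the matching in which the pairs $12,34$ are replaced by $13,24$, and use primes for its quantities. The map $(J;1,2,3,4)\mapsto(J';1,3,2,4)$ is an involution, so it preserves the uniform measure. In particular, the element $12$ of a primed matrix has the law of the element $13$ of the unprimed one.

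Take $|h|=h_0$, and let $\Lambda=\max_{i,j\le4}|Y_{ij}|$. On $\Omega$ the operator norm of $Y$ is bounded, so $\|Y_{13}\|_2\lesssim n^{-1/2}$. Multiplying (9) by $h^r$ and summing gives

$$\|Y_{11}\|_2\le ch_0^2\|Y_{11}\|_2+d\|Y_{12}\|_2+O(n^{-1/2}).$$

As $ch_0^2<1$, we obtain $\|\Lambda\|_2\lesssim\|Y_{12}\|_2+n^{-1/2}$.

Since $Y^{-1}=V^{-1}/h-J$, we have $Y'-Y=Y(J'-J)Y'$. Hence on $\Omega\cap\Omega'$

$$|Y_{12}-Y'_{12}|\le8\Lambda\Lambda'.\tag{10}$$

Moreover $\Pr(\Omega,\ \Lambda>\delta)=O(1/n)$ for each fixed $\delta>0$. To see this, choose a fixed $\ell$ for which the last sum in (8) has norm below $\delta/2$. The middle term has elements $O(1/n)$. The first sum vanishes on our four stubs unless $e$ and $f$ are within bounded distance of each other, or one of them is within bounded distance of a cycle of bounded length. This has probability $O(1/n)$.

Combining these facts gives $\|Y_{12}\|_2\le8\delta\|\Lambda\|_2+O_\delta(n^{-\sigma/2})$. Taking $\delta$ small, we conclude that $\|\Lambda\|_2^2\lesssim n^{-\sigma}$, uniformly on the circle $|h|=h_0$.

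By Cauchy–Schwarz, the right-hand side of (10) therefore has expectation $O(n^{-\sigma})$ on $\Omega\cap\Omega'$. There $Y-Y'=\sum_rh^r(\bar Q_r-\bar Q'_r)$. Extracting coefficients by Cauchy's formula, and using (7) when only one of $\Omega,\Omega'$ occurs, we arrive at

$$\mathbb E\,\big|1_\Omega\bar Q_r(1,2)-1_{\Omega'}\bar Q'_r(1,2)\big|\lesssim c^{\gamma r}n^{-\sigma}\le\mu_r^\gamma.\tag{11}$$

*The three bounds.* The row sums of $Q_r$ give $\|\bar Q_r(e,f)\|_1\lesssim\mu_r$. By (11), $\|\bar Q_r(e,Je)\|_1\lesssim\mu_r+\mu_r^\gamma$. Iterating (9) gives the same bound for $\bar Q_r(e,e)$, the series converging because $2\gamma>1$.

Next, $V^2=(c-1)V+cI$ implies $Q_r^2=(c-1)Q_{2r-1}+cQ_{r-1}^2$, where $Q_0^2$ means $I$. So for $c^r\le n$,

$$\frac1{dn}\,\mathbb E[1_\Omega\operatorname{Tr}Q_r^2]\lesssim c^r+\sum_{j=1}^rc^{r-j}(\mu_{2j}+\mu_{2j}^\gamma)\lesssim c^r.$$

This proves the first bound of the lemma for $r\le r_0=\lfloor\log_cn\rfloor$. For larger $r$, apply (7) to $\bar Q_r=(VJ)^{r-r_0}\bar Q_{r_0}$.

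We now have $\|\bar Q_r(e,f)\|_1\lesssim\min(\mu_r,\ \mu_r^{1/2}+\mu_r^\gamma)\lesssim\mu_r^\gamma$. A second use of (11) and (9) gives the second bound.

Finally, the rows of $\bar Q_r$ sum to zero, so (7) gives $|\mathbb E[1_\Omega\bar Q_r(e,f)]|\lesssim c^{\gamma r}/n$. A third use of (11) and (9) gives the last bound and completes the proof.

### B. Short walks

Let a superscript $U$ denote restriction to the marks. Let $W$ be the $KM\times M$ incidence matrix of marks and hubs, so that $W^TW=KI$. Put $P_r=W^TQ_r^UW$ for $r\ge1$, and $P_r=0$ otherwise.

**Lemma 2.** *There is a coupling such that, for every fixed $m$,*

$$\sum_{r\le L+m}\ \sum_{a,b}\mathbb E\big[1_\Omega|P_r^{ab}-N_r^{ab}|\big]=o(M).$$

It is enough to construct a coupling for each fixed $m$, since we can then let $m$ grow sufficiently slowly. Put $\ell=L+m$. The total of the $N_r^{ab}$ with $r\le\ell$ has mean $O(M)$ and second moment $O(M^2)$. The terms with $r\le1$ have total mean $o(M)$.

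*Exploration.* Reveal the marked edges, and declare their vertices visited. Attach to each mark an abstract $c$-ary tree of *words*, with $c^j$ words at level $j=1,\dots,\lfloor\ell/2\rfloor+1$. If the mark is alone on its vertex, the words of level 1 name the other stubs of that vertex.

Order the words by level, and lexicographically within a level. Give each word of level at most $\ell/2$ a turn in that order. If at its turn a word names an unmatched stub, we reveal the partner. If the partner is on an unvisited vertex, that vertex becomes visited and the children of the word name its other stubs. In all other cases the children name nothing.

A *trial* is a pair of words $(u,u')$ in which $u'$ is either a later word on the level of $u$, or a child of an earlier word on that level. Its length $r$ is the sum of the two levels, and we keep only $r\le\ell$. For $2\le r\le\ell$, there are exactly $c^r$ trials of length $r$ between two given trees, and $c^r/2-O(c^{r/2})$ within one tree.

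If the stubs of a trial are matched to each other, we obtain a walk counted by $Q_r^U$, together with its reverse. Different trials give different walks, since the matched pair is the only edge of the walk that is not a tree edge.

*Coupling.* Give each trial an independent coin with success probability $1/dn$. Suppose that at the turn of $u$ exactly one of the coins $(u,u')$ succeeds, and that $u$ and $u'$ both name unmatched stubs. Then we match them. This rule gives each available partner a probability of at most $1/dn$. We can therefore choose the partner in the remaining cases so that it is uniform overall.

The total number of words is $O(Mc^{\ell/2})=O(nc^{-L/2})$. A given word is therefore matched to a stub on a previously visited vertex, at its own turn or at an earlier one, with probability $O(c^{-L/2})$. A successful trial $(u,u')$ can go unrealized only in three ways:

- one of its two marks shares a vertex with another mark;
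- before the turn of $u$, one of $u$, $u'$, or their $O(L)$ ancestors is matched in the way just described;
- a second coin of $u$ succeeds.

These events are independent of the coin $(u,u')$, and have total probability $O(Lc^{-L/2})=o(1)$.

Replace each coin by a Poisson variable of mean $1/dn$, and add independent Poisson variables to make up the deficit of trials within each tree. The expected total change is $o(M)$. Summing by hubs, and counting each walk in both directions, produces the variables $N_r^{ab}$. Hence $\mathbb E\sum(N_r^{ab}-P_r^{ab})_+=o(M)$.

*No other walks contribute.* For two marks on different edges, $\mathbb EQ_r\le c^r/(dn-2)$. For marks on the same edge, Lemma 1 gives $\mathbb E[1_\Omega Q_r]\le c^r/dn+O(c^{\gamma r}n^{-\sigma})$. Since $c^{\gamma\ell}n^{-\sigma}\to0$,

$$\mathbb E\Big[1_\Omega\sum P_r^{ab}\Big]\le\mathbb E\sum N_r^{ab}+o(M)=\mathbb E\Big[1_\Omega\sum N_r^{ab}\Big]+o(M),$$

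where the last step uses the second-moment bound. The identity $|P-N|=P-N+2(N-P)_+$ completes the proof.

## V. Spectrum of the adjacency matrix

We can now prove Result 1. A change of rank $o_P(M)$ in $A$ changes eigenvalue counts by $o_P(M)$. It also changes the resolvent by a matrix of that rank, and $\epsilon R_H$ has bounded norm at fixed nonreal $\zeta$. We may therefore use the construction with marks from Section II, and we may work on $\Omega$.

Call a sequence of random matrices of dimensions $O(M)$ *negligible* if, for every $\delta>0$, only $o_P(M)$ singular values exceed $\delta$. Call it *tight* if for every $\delta>0$ there is a $b$ such that, with probability at least $1-\delta$ for large $n$, at most $\delta M$ singular values exceed $b$. Both properties are preserved by sums and by multiplication by matrices of bounded norm. A tight sequence times a vanishing scalar is negligible.

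Fix $\zeta\in\mathbb C$, and put $z=z_0+\epsilon\zeta$ and $h=h(z)=\theta+O(\epsilon)$. Since $L\epsilon\to0$, we have $h^r/\theta^r\to1$ for $r=L+O(1)$. We claim that

$$Y^U/\epsilon\ \text{ is tight},\qquad \kappa W^TY^UW/\epsilon-\hat X\ \text{ is negligible}.\tag{12}$$

Indeed, $\mu_r\le c^{r-L}/M$. For $r\le L$, the row sums and Lemma 1 show that the elements of $Q_r^U$ have expected sum

$$\lesssim M^2\mu_r+M\mu_r^\gamma\lesssim Mc^{\gamma(r-L)}.$$

This sum bounds both the rank and the trace norm, since the elements are nonnegative integers.

For $r>L$, split $\bar Q_r^U$ into its $2\times2$ blocks on the marked edges and the rest. Bound the trace norm of the first part by the sum of the moduli of its elements, and that of the second by $\sqrt{KM}$ times its Frobenius norm. Lemma 1 then gives an expected trace norm $\lesssim Mc^{\gamma(r-L)}$.

Now use (8) with $\ell=L+m$ and $m$ fixed.

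- The terms $r\le L-m$ have expected total rank $O(Mc^{-\gamma m})$.
- The terms $r>L+m$ have expected trace norm $O(\epsilon M(|h|c^\gamma)^m)$, and $\theta c^\gamma<1$.
- The terms $L-m<r\le L+m$ have expected trace norm $O_m(\epsilon M)$.
- The term in $\Pi^U$ has norm $O_m(\epsilon)$.

This proves tightness. The two outer ranges of $r$ in (2) are small in the same sense, by the estimates in Section III B. By Lemma 2, the middle ranges of $\kappa W^TY^UW$ and $X$ differ by $o_P(\epsilon M)$ in trace norm. The constant terms differ by $o(\epsilon)$ in norm, because $W^T\Pi^UW$ has elements $K^2/dn$. Letting $m\to\infty$ proves (12). In particular, $\hat X$ is tight.

The set of marks is invariant under $J$, so the second identity in (6) holds after restriction. From now on $J$, $Y$, and $\Gamma$ denote the restricted matrices, and $T$ consists of the marked rows only. Consider

$$\mathcal M=\begin{pmatrix}z-A_0&T^T&0\\ T&-J&-JW\\ 0&-W^TJ&z-W^TJW\end{pmatrix}.$$

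Eliminating the middle block leaves the Schur complement

$$\begin{pmatrix}z-A_0+T^TJT&-T^TW\\-W^TT&z\end{pmatrix}=z-A.$$

Eliminating the first block instead, which is invertible on $\Omega$ because $z_0\ne d$, leaves

$$F=\begin{pmatrix}-J-\Gamma&-JW\\-W^TJ&z-W^TJW\end{pmatrix}.$$

In the quadratic form of $F$ at $(\phi,\psi)$, substitute $\phi=(I-hJ)(\chi-W\psi)$. Using (6) and $J^2=I$, the form becomes exactly

$$\chi^T(h-J)\chi+(z-Kh)\,\psi^T\psi-(1-h^2)(\chi-W\psi)^TY(\chi-W\psi).$$

Rescale $\psi$ by $\sqrt{w/\epsilon}$ and call the resulting matrix $\hat F$. By (12), the terms containing $Y$ are negligible except in the lower right block. With (1) we obtain

$$\hat F=\begin{pmatrix}\theta-J&0\\0&\zeta-\hat X\end{pmatrix}+\text{negligible}.\tag{13}$$

First let $\zeta=x$ be real. The matrices $-J$ and $\theta-J$ each have $KM/2$ negative eigenvalues, and $z-A_0$ has $p$. Counting the negative eigenvalues of $\mathcal M$ by the two eliminations gives

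$$\#\{j:\lambda_j>z\}-p=\#\{\text{negative eigenvalues of }\hat F\}-KM/2.$$

Part (a) follows from (13) and Weyl's inequalities.

Both $(x_i)$ and $(y_i)$ are decreasing. So (a) implies that only $o_P(M)$ indices have $x_i>x+\delta$ and $y_i\le x$, or have $x_i\le x-\delta$ and $y_i>x$. Apply this on a finite grid of spacing $\delta$ and use the tightness of $\hat X$. This gives (b).

Finally let $\operatorname{Im}\zeta>0$. The lower right block of $\hat F^{-1}$ is $(\epsilon/w)R_H(z)$. The block diagonal matrix in (13) has a bounded inverse, and the error is a sum of a matrix of rank $o_P(M)$ and one of vanishing norm. The two inverses therefore differ by a negligible matrix. Their lower right blocks have bounded norm, so the difference of these blocks has trace norm $o_P(M)$. This proves (c).

## VI. Delocalization over hubs

A single hub holds a fraction $w$ of the weight of its eigenvector. We now show that when $\alpha>1$ no such concentration survives in the band.

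**Result 4.** *Under the assumptions of Section II, if $M\to\infty$ and $2c<K<c(c+1)$, then $M^{-1}\sum_{i=1}^M\|v_i\|_\infty\to0$ in probability.*

We follow the approach through minors of [20], used for stable matrices in [13]. Put $\beta=(1+\alpha)/2$, so that $1<\beta<\alpha$. Fix a large $b$ and then a large integer $j$, and set $\eta=\theta^j$. Cover $[-b,b]$ by at most $3b/\eta$ disjoint intervals $\Delta$ of length $\eta$, and let $\zeta_\Delta$ be the center of $\Delta$ plus $i\eta$.

Call $\Delta$ *rich* if it contains at least $\eta^\beta M$ of the $x_i$. The other intervals together contain at most $3b\eta^{\beta-1}M$ of them.

Let $X'$ be $\hat X$ with its first row and column removed. Let $u$ be the first column without its diagonal element, which is independent of $X'$. Write $\Pi_\Delta$ for the spectral projection of $X'$ on $\Delta$. By interlacing it has rank at least $\eta^\beta M-1$ when $\Delta$ is rich. The Schur complement formula gives

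$$\eta\,\big|(\zeta_\Delta-\hat X)^{-1}_{11}\big|\le\frac1{1+\|(\zeta_\Delta-X')^{-1}u\|^2}\le\min\Big(1,\frac{2\eta^2}{\|\Pi_\Delta u\|^2}\Big).\tag{14}$$

Condition on $X'$, and truncate (2) at $\ell=L+m$ with $m\ge j$. Then $u$ is the sum of three vectors. One is constant, with norm $O_m(M^{-1/2})$. One has mean squared norm $O((c\theta^2)^m)$. The third is $u_0=\sum_k\tau_k\mathbf e_{a_k}$, where the $\mathbf e_a$ are coordinate vectors, the $a_k$ are independent uniform hubs, and the number and sizes of the terms are bounded in probability.

For $k\ne k'$ we have $\mathbb E|\Pi_\Delta(a_k,a_{k'})|^2\le1/(M-1)$. Hence

$$\|\Pi_\Delta u_0\|^2=\sum_k\tau_k^2\,\Pi_\Delta(a_k,a_k)+o_P(1).$$

The terms with $r=L+j$ have $\tau_k\asymp\eta$, and their number is Poisson with mean $\asymp\eta^{-\alpha}$. If $\Pi_\Delta$ has rank at least $\eta^\beta M-1$, the sum of $\Pi_\Delta(a_k,a_k)$ over these terms is compound Poisson, with summands in $[0,1]$ and mean $\gtrsim\eta^{\beta-\alpha}$. By Chernoff's bound it falls below half its mean with probability at most $\exp(-\text{const}\,\eta^{\beta-\alpha})$.

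Take a union bound over $\Delta$, and let $n\to\infty$ and then $m\to\infty$. Outside an event of limiting probability $O(b\eta^{-1}e^{-\text{const}\,\eta^{\beta-\alpha}})$, the left-hand side of (14) is $O(\eta^{\alpha-\beta})$ for every rich $\Delta$. The same holds with any other hub in place of the first.

Define $\omega_a=\max_{\Delta\text{ rich}}\eta\,|\epsilon R_H(z_0+\epsilon\zeta_\Delta)_{aa}|$, which lies in $[0,1]$. Result 1(c) now gives

$$\limsup_{n\to\infty}\frac1M\sum_a\mathbb E\,\omega_a\lesssim\eta^{\alpha-\beta}+b\eta^{-1}e^{-\text{const}\,\eta^{\beta-\alpha}}.\tag{15}$$

Call $i$ good if $x_i$ lies in a rich interval and $|y_i-x_i|\le\eta/2$. For such $i$, the spectral expansion of $\operatorname{Im}R_H$ gives $v_i(a)^2\le2\omega_a$. Since $\sum_iv_i(a)^2\le1$,

$$\sum_{i\text{ good}}\max_av_i(a)^4\le2\sum_a\omega_a.$$

Let $n\to\infty$, then $\eta\to0$, then $b\to\infty$. The right-hand side of (15) vanishes. So does the fraction of indices that are not good, by Result 1(b) and the tightness of $\hat X$. Thus $\sum_i\max_a|v_i(a)|=o_P(M)$, where the maximum is over hubs.

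It remains to treat the ordinary vertices. Fix $k$, and let $B$ consist of the hubs and all vertices on cycles of length at most $2k$. The expected number of the latter is $O_k(1)$, and each carries total weight at most 1 over all eigenvectors. Hence $s_i=\max_B|v_i|$ also satisfies $\sum_is_i=o_P(M)$.

Let $A'$ and $v'$ be the restrictions of $A$ and $v_i$ to the complement of $B$, and let $\lambda=\lambda_{p+i}$. Then $(\lambda-A')v'=\phi$ with $\|\phi\|_\infty\le ds_i$, so

$$v'=\sum_{r<k}\lambda^{-r-1}A'^r\phi+\lambda^{-k}A'^kv'.$$

Closed walks of length $2k$ in $A'$ trace out trees of degree at most $d$. Each row of $A'^k$ therefore has Euclidean norm at most $(2\sqrt c)^k$. For $\lambda>2\sqrt c$ this gives

$$\|v_i\|_\infty\le O_k(s_i)+(2\sqrt c/\lambda)^k.$$

By Result 1(b), all but $o_P(M)$ of these eigenvalues are arbitrarily close to $z_0>2\sqrt c$. Letting $k\to\infty$ proves Result 4.

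## VII. Conclusions

We have shown that a vanishing fraction of identical hubs in a regular configuration model forms an impurity band described by a semistable Lévy matrix. The index $\alpha=2\log c/\log(K-c)$ sets both the width of the band and the tails of its limiting density. A fixed number of hubs share each of their eigenvectors. When their number diverges and $\alpha>1$, almost every eigenvector in the band has no large element at all, so the localization found for one hub does not carry over to many equal ones.

Our proofs require fixed degrees and a regular background, and they exclude the value $K=c(c+1)$, where the hub level coincides with the leading eigenvalue of the background. For $M\to\infty$ they describe all but a vanishing fraction of the band, and they give no rate of delocalization.

We have not decided whether localized states occupy a positive fraction of the band when $K>c(c+1)$. Stable Lévy matrices have a mobility edge for $\alpha<1$, at least when $\alpha$ is near 0 or 1 [14]. If the semistable matrix (2) behaves similarly, the degree at which hubs take over the leading eigenvalue would also be the degree at which their band first acquires a mobility edge.
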